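# How Far the Shapley Group Value Is from Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shapley group value of Flores, Molina and Tejada evaluates a group by the Shapley value it obtains after merging into one player. The values of the single players add up to the worth of the grand coalition, and we ask how much of this property survives for groups. For monotonic games with $n$ players and total worth 1 we study two quantities: the largest sum of the values of pairwise disjoint groups, and the least budget that can be divided among the players so that every group receives at least its value. In the worst case both are $(1+o(1))\,n/(e\ln n)$, even for superadditive simple games. If the players are totally ordered by desirability, the worst case is $(1+o(1))\ln n$. In weighted majority games both are at most 34, whatever the number of players, the weights and the quota, and no constant below 2 is valid. We give applications to acyclic shareholding networks and to connectivity games.

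## 1 Introduction

The Shapley value (Shapley, 1953) is efficient, and this is why the value of a player can be read as a share of the total power. Marichal, Kojadinovic and Fujimoto (2007) extended it to groups by merging the members of a group into a single player. Flores, Molina and Tejada (2014, 2019) studied this *Shapley group value*, characterized it, and proposed it as a criterion for selecting key groups. The first of their properties, $G$-coherence, retains efficiency for the partition into singletons only. Kępczyński and Skibski (2025) use the same restricted axiom, and remark that it is unclear how to extend it to larger groups.

In this paper we determine how far such an extension can go. Consider a monotonic game of total worth 1. Let $\sigma$ be the largest sum of the values of pairwise disjoint groups. Let $\kappa$ be the least total of a nonnegative payoff vector that gives every group at least its value. Clearly $1\le\sigma\le\kappa\le n$. We obtain the following worst cases.

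| Class of $n$-person games of total worth 1 | Worst case of both $\sigma$ and $\kappa$ |
|---|---|
| Weighted majority games (Theorem 1) | between $2-o(1)$ and $34$ |
| Complete monotonic games (Theorem 2) | $(1+o(1))\ln n$ |
| Monotonic games, or superadditive simple games (Theorem 4) | $(1+o(1))\,n/(e\ln n)$ |

The first line is the least expected one, because no fixed multiple of the Shapley value or of the normalized weights serves as the payoff vector. The key observation is that a player has a good chance of being pivotal, unless the last losing coalition in a random order is far from the quota. In the latter case the player can be paid according to its weight, truncated at that distance.

Earlier work on mergers addresses different questions. Derks and Tijs (2000) and Segal (2003) give conditions for a merger to be profitable. In weighted majority games, Aziz, Bachrach, Elkind and Paterson (2011) bound the ratio between the value of a player and that of two identities into which it splits. For integer weights and at least one player of weight 1, Gafni, Lavi and Tennenholtz (2021) show that the Shapley values of the heavier players add up to at most twice their share of the weight. Their proof also truncates weights, at the quota. Becker, D'Angelo and Gilbert (2020) study the complexity of finding one group of maximum value.

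Our $\kappa$ is modeled on the cost of stability of Bachrach et al. (2009), in which each coalition has to receive only its worth. For superadditive games the budget needed there is at most $\sqrt n$, and this is asymptotically tight. Our extremal monotonic games derive from the tribes function of Ben-Or and Linial (1985), who studied the influence of coalitions under the uniform measure; see also Bourgain, Kahn and Kalai (2024). We know of no earlier determination of the order of $\sigma$ or $\kappa$ in any of the three classes.

Section 2 introduces the notation and the two quantities. Sections 3, 4 and 5 treat weighted, complete and monotonic games. Section 6 contains the applications, and Section 7 the conclusions.

## 2 Motivation and notation

Write $[r]=\{1,\dots,r\}$, $N=[n]$ and $x(S)=\sum_{i\in S}x_i$. A game is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Unless otherwise stated, **games are monotonic and satisfy $v(N)=1$**. A game is *simple* if it takes only the values 0 (*losing*) and 1 (*winning*). The Shapley group value of $C\subseteq N$ is
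$$
\phi^g(C)=\sum_{S\subseteq N\setminus C}\frac{|S|!\,(n-|C|-|S|)!}{(n-|C|+1)!}\bigl(v(S\cup C)-v(S)\bigr).
$$
It lies in $[0,1]$, and $\phi^g(\{i\})$ is the Shapley value $\phi_i$.

Give the players independent arrival times $U_i$, uniform on $[0,1]$, and put $S_p=\{i:U_i\le p\}$. The beta integral gives the group version of the formula of Owen (1972):
$$
\phi^g(C)=\int_0^1\mathbb E\bigl[v(S_p\cup C)-v(S_p\setminus C)\bigr]\,dp. \tag{1}
$$

We use three standard facts.

- **(F1)** Let $\tau$ be a stopping time that, when finite, is 0 or an arrival time. Given the arrivals up to $\tau<\infty$, the times of the absent players are independent and uniform on $(\tau,1)$.
- **(F2)** Given $U_j$ and the set of players who precede $j$, the times of these players are independent and uniform on $(0,U_j)$.
- **(F3)** A binomial variable with $r$ trials exceeds its mean by $\varepsilon r$ or more with probability at most $e^{-2\varepsilon^2r}$, and likewise for the lower tail (Hoeffding, 1963).

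**Definition 1.** The *total valuation* $\sigma(v)$ is the maximum of $\sum_j\phi^g(C_j)$ over all families of pairwise disjoint groups. A vector $x\in\mathbb R^N_+$ is *merger-proof* if $x(C)\ge\phi^g(C)$ for every $C\subseteq N$. The minimum of $x(N)$ over the merger-proof vectors is denoted by $\kappa(v)$.

Since $\sigma(v)\le\kappa(v)$, we prove upper bounds for $\kappa$ and lower bounds for $\sigma$. These numbers have three readings.

(i) The *profitability* of $C$, in the sense of Flores et al. (2014), is $\phi^g(C)-\sum_{i\in C}\phi_i$. Hence $\sigma(v)-1$ is the largest total profitability of the blocks of a partition.

(ii) An authority that wants no group to expect a gain from being the only one to merge has to distribute at least $\kappa(v)$.

(iii) At most $\sigma(v)/\alpha$ disjoint groups can each have value at least $\alpha$. Thus $\sigma$ tells a decision maker how far a high value singles out a group.

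## 3 Weighted majority games: a constant bound

In the weighted majority game $[q;w]$, with real weights $w_i\ge0$ and quota $0<q\le w(N)$, a coalition $S$ wins if and only if $w(S)\ge q$.

**Example 1.** In $[2;2,\dots,2,1,1]$ each light player has Shapley value $1/(n(n-1))$, and the two together have group value $1/(n-1)$. A merger-proof multiple of the Shapley value therefore costs at least $n/2$; compare Aziz et al. (2011). In $[k+3;k,2,1]$ the last player has value $1/3$ and a vanishing share of the weight (Gafni et al., 2021). So no fixed multiple of the normalized weights is always merger-proof either.

We split the group value into two halves. Put
$$
A(C;v)=\int_0^1\mathbb E\bigl[v(S_p\cup C)-v(S_p)\bigr]\,dp,
$$
and let $v^*(S)=1-v(N\setminus S)$ be the dual game. Since $N\setminus S_p$ is distributed as $S_{1-p}$, formula (1) gives
$$
\phi^g(C)=A(C;v)+A(C;v^*). \tag{2}
$$
The dual of $[q;w]$ is $[q^*;w]$, where $q^*$ is the least coalition weight exceeding $w(N)-q$. It is therefore enough to bound $A$.

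Let $T$ be the first time at which $S_p$ wins. Let $L$ be the set of players who arrive strictly before $T$, that is, the last losing coalition. Then
$$
A(C;v)=\mathbb E\int_0^T v(S_p\cup C)\,dp .
$$
For a losing coalition $S$ define
$$
\rho_i(S)=\begin{cases}\min\{1,\;w_i/(q-w(S))\},& i\notin S,\\ 0,& i\in S,\end{cases}
\qquad \rho(S)=\sum_{i\in N}\rho_i(S),\qquad \pi_i(S)=\frac{\rho_i(S)}{\rho(S)} .
$$
Observe that
$$
S\cup C\text{ wins}\quad\Longrightarrow\quad\sum_{i\in C}\rho_i(S)\ge1. \tag{3}
$$
In particular $\rho(S)\ge1$, so $\pi(S)$ is a well-defined probability vector. Our payoffs combine the three nonnegative vectors
$$
a_i=A(\{i\};v),\qquad y_i=\mathbb E\,\pi_i(L),\qquad z_i=\mathbb E\int_0^T\pi_i(S_p)\,dp .
$$
Conditioning on $U_i$ shows that
$$
a_i=\int_0^1(1-p)\,\mathbb E\bigl[v(S_p\cup i)-v(S_p\setminus i)\bigr]dp=\mathbb E\bigl[(1-T)\mathbf 1_{\{U_i=T\}}\bigr].
$$
Consequently
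$$
a(N)=1-\mathbb ET,\qquad y(N)=1,\qquad z(N)=\mathbb ET. \tag{4}
$$

We first treat games with a low quota.

**Proposition 1.** *If a weighted majority game satisfies $\rho(\emptyset)\ge9$, then for every player $i$,*
$$
\rho_i(\emptyset)\,\mathbb ET\le\frac{128}{9}\,a_i+\frac{16}{3}\,y_i .
$$

*Proof.* Put $u_j=\rho_j(\emptyset)\in[0,1]$ and $s=u(N)\ge9$. Replacing $[q;w]$ by $[1;u]$ changes neither the game nor any $\rho_j(S)$, because a losing coalition contains no player of weight at least $q$. Let $G=1-u(L)\in(0,1]$ be the final gap.

*Step 1: the game ends early.* For $M\subseteq N$ with $u(M)\ge1$, let $T_M$ be the first time at which $u(S_p\cap M)\ge1$. For $j\in M$,
$$
\mathbb P(U_j\le T_M)=\int_0^1\mathbb P\bigl(u(S_p\cap (M\setminus j))<1\bigr)\,dp\ \ge\ \mathbb ET_M .
$$
The members of $M$ present at time $T_M$ weigh less than 2. Multiplying by $u_j$ and summing over $j\in M$, we get $u(M)\,\mathbb ET_M\le2$. Taking $M=N$ and $M=N\setminus i$ gives
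$$
\mathbb ET\le\frac2s,\qquad
\mathbb P(i\in L)\le\mathbb P(U_i\le T)=\mathbb ET_{N\setminus i}\le\frac2{s-1}\le\frac14 . \tag{5}
$$

*Step 2: the game does not end too early.* By Markov's inequality, $\mathbb P(T\le p)\le ps$. Put $t=3/(4s)$. Then (5) gives
$$
\mathbb E\bigl[\mathbf 1_{\{i\notin L\}}\min(T,t)\bigr]\ge\int_0^t\Bigl(\frac34-ps\Bigr)dp=\frac9{32s}\ge\frac9{64}\,\mathbb ET. \tag{6}
$$

*Step 3: the part of $u_i$ above the gap.* Condition on $L$, on $T$, and on the player who arrives at time $T$. Suppose that $i\notin L$ and $r:=u_i-G>0$.

Let $0<\theta<r$. By (F2), the members of $L$ who arrive after time $(1-\theta)T$ have expected total weight $\theta u(L)\le\theta$. With probability at least $1-\theta/r$ their weight is at most $r$, and in that case $S_{(1-\theta)T}\cup i$ wins. Hence the conditional expectation of $\int_0^Tv(S_p\cup i)\,dp$ is at least $T\int_0^r(1-\theta/r)\,d\theta=Tr/2$. It follows that
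$$
2a_i\ge\mathbb E\bigl[\mathbf 1_{\{i\notin L\}}\,T\,(u_i-G)_+\bigr]. \tag{7}
$$

*Step 4: the part of $u_i$ below the gap.* If $i\notin L$, then
$$
\pi_i(L)=\frac{\min(u_i,G)}{\sum_{j\notin L}\min(u_j,G)}\ge\frac{\min(u_i,G)}{s}.
$$
Therefore
$$
\tfrac34\,y_i\ge\mathbb E\bigl[\mathbf 1_{\{i\notin L\}}\,t\,\min(u_i,G)\bigr]. \tag{8}
$$

Now $(u_i-G)_++\min(u_i,G)=u_i$. Adding (7) and (8) and using (6), we obtain $2a_i+\frac34y_i\ge\frac9{64}u_i\,\mathbb ET$, which is the claim. ∎

The assumption on the quota is removed by restarting the arrival process at a time that depends on the group. The three vectors themselves do not depend on the group.

**Proposition 2.** *In every weighted majority game, the vector $x=\frac{128}9a+\frac{16}3y+9z$ satisfies $A(C;v)\le x(C)$ for all $C\subseteq N$. Moreover $x(N)<20$.*

*Proof.* By (4), $x(N)\le\frac{128}9+\frac{16}3<20$.

Fix $C$. Let $\tau$ be the first time $p<T$ at which $S_p\cup C$ wins and $\rho(S_p)\ge9$, with $\tau=\infty$ if there is no such time.

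If $p<\min(\tau,T)$ and $S_p\cup C$ wins, then $\rho(S_p)<9$, and (3) gives $\sum_{i\in C}\pi_i(S_p)\ge1/9$. Hence
$$
A(C;v)\le9z(C)+\mathbb E\bigl[(T-\tau)\mathbf 1_{\{\tau<\infty\}}\bigr]. \tag{9}
$$

Condition on the arrivals up to $\tau<\infty$. Consider the game on $N\setminus S_\tau$ with the same weights and quota $q-w(S_\tau)$, and mark its quantities with a prime. For its losing coalitions $S$ we have $\rho'_i(S)=\rho_i(S_\tau\cup S)$. Thus $\rho'(\emptyset)\ge9$, and $\sum_{i\in C\setminus S_\tau}\rho_i'(\emptyset)\ge1$ by (3). Summing Proposition 1 over $C\setminus S_\tau$ gives
$$
\mathbb ET'\le\sum_{i\in C\setminus S_\tau}\Bigl(\frac{128}9a'_i+\frac{16}3y'_i\Bigr). \tag{10}
$$

By (F1), the arrivals after $\tau$ form the arrival process of this game, with time multiplied by $1-\tau$. Writing $\mathbb E_\tau$ for the conditional expectation, we have for $i\notin S_\tau$
$$
\mathbb E_\tau(T-\tau)=(1-\tau)\,\mathbb ET',\qquad
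(1-\tau)a'_i=\mathbb E_\tau\int_\tau^Tv(S_p\cup i)\,dp,\qquad
y'_i=\mathbb E_\tau\,\pi_i(L).
$$
Multiply (10) by $1-\tau\le1$ and take expectations. All terms are nonnegative, so the last term of (9) is at most $\frac{128}9a(C)+\frac{16}3y(C)$. ∎

**Theorem 1.** *Every weighted majority game satisfies $\sigma(v)\le\kappa(v)\le34$. For odd $n$, the simple majority game satisfies $\sigma(v)\ge2-4/(n+3)$.*

*Proof.* Let $x$ and $x^*$ be the vectors of Proposition 2 for $v$ and $v^*$. By (2), $x+x^*$ is merger-proof. The winning times $T$ and $T^*$ of the two games satisfy
$$
\mathbb ET^*=\int_0^1\mathbb E\,v(N\setminus S_p)\,dp=\int_0^1\mathbb E\,v(S_p)\,dp=1-\mathbb ET .
$$
Hence (4) gives $x(N)+x^*(N)=\frac{128}9+\frac{32}3+9=\frac{305}9<34$.

In the simple majority game with $n=2k+1$, a group of $k+1$ players has value 1 and its complement has value $k/(k+2)$. ∎

For even $n$, the lower bound $2-o(1)$ follows by adding a player of weight zero.

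## 4 Complete games: a logarithmic bound

One might expect Theorem 1 to depend only on the ranking that the weights induce among the players. We show that a ranking alone yields a logarithmic bound, and no better one.

A game is *complete* if the players can be numbered so that $v(S\cup i)\ge v(S\cup j)$ whenever $i<j$ and $i,j\notin S$. For simple games this is the notion studied by Carreras and Freixas (1996). We fix such a numbering and put
$$
h(C)=\sum_{i\in C}\frac1i,\qquad d_C(r)=\frac{|C\cap[r]|}{r}\quad(r=1,2,\dots).
$$
Note that $d_C(r)\le h(C)$. Moreover,
$$
d_S(r)\le d_{S'}(r)\ \text{ for all } r\le n\quad\Longrightarrow\quad v(S)\le v(S'). \tag{11}
$$
Indeed, the $t$-th smallest member of $S'$ is then at most the $t$-th smallest member of $S$. We replace the members of $S$ one at a time, in increasing order, and finally use monotonicity.

**Proposition 3.** *In a complete game, every group with $h(C)<1$ satisfies $\phi^g(C)\le h(C)/(1-h(C))$.*

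*Proof.* Let $C=\{c_1<\dots<c_k\}$ and $B_t=\{c_1,\dots,c_t\}$, with $B_0=\emptyset$. On the player set $(N\setminus C)\cup c_t$ define
$$
v_t(S)=v(S\cup B_{t-1})-v(B_{t-1}).
$$
This game is monotonic and complete, with total worth at most 1. The Shapley value of $c_t$ in it is
$$
\int_0^1\mathbb E\bigl[v((S_p\setminus C)\cup B_t)-v((S_p\setminus C)\cup B_{t-1})\bigr]dp .
$$
By (1), these $k$ numbers add up to $\phi^g(C)$.

The Shapley value respects the desirability order, and $c_t-t$ players of $v_t$ precede $c_t$ in that order. So the value of $c_t$ in $v_t$ is at most $1/(c_t-t+1)$. Since $t/c_t=d_C(c_t)\le h(C)$, this is at most $1/((1-h(C))c_t)$. Summing over $t$ finishes the proof. ∎

Together with $\phi^g\le1$, this already shows that $x_i=2/i$ is merger-proof in every complete game. To remove the factor 2 we compare groups that occupy different parts of the ranking. For $\varepsilon>0$, let $M_\varepsilon$ be a positive integer with $\sum_{r\ge M_\varepsilon}e^{-2\varepsilon^2r}\le\varepsilon$.

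**Proposition 4.** *In a complete game, let $C$ and $D$ be groups that do not meet $[M_\varepsilon]$. If $d_C(r)+d_D(r)\le\delta$ for all $r$, then $\phi^g(C)+\phi^g(D)\le2\delta+4\varepsilon$.*

*Proof.* We may assume that $\eta:=\delta+\varepsilon<1$. Let $p\le1-\eta$. By (F3), with probability at least $1-\varepsilon$,
$$
|(S_{p+\eta}\setminus S_p)\cap[r]|\ge\delta r\ge|C\cap[r]|+|D\cap[r]|\qquad\text{for all } M_\varepsilon<r\le n .
$$
On this event (11) applies to $S=S_p\cup C$ and $S'=S_{p+\eta}\setminus D$. For $r\le M_\varepsilon$ its hypothesis holds because $C$ and $D$ do not meet $[r]$. Thus
$$
\mathbb E\,v(S_p\cup C)\le\mathbb E\,v(S_{p+\eta}\setminus D)+\varepsilon .
$$
Integrating, and using $0\le v\le1$ on the remaining intervals of length $\eta$, we get
$$
\int_0^1\mathbb E\,v(S_p\cup C)\,dp-\int_0^1\mathbb E\,v(S_p\setminus D)\,dp\le\delta+2\varepsilon .
$$
Add the same inequality with $C$ and $D$ interchanged, and use (1). ∎

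**Theorem 2.** *The maxima of $\sigma(v)$ and of $\kappa(v)$ over the complete $n$-person games are both $(1+o(1))\ln n$. The same holds over the complete simple games.*

*Proof. Upper bound.* Fix $0<\varepsilon<1/4$. Call a group $C$ *exceptional* if it does not meet $[M_\varepsilon]$ and $\phi^g(C)>h(C)+4\varepsilon$. Such a group has $h(C)<1$. Classify the exceptional groups by $\lfloor h(C)/\varepsilon\rfloor$ and choose one representative from each nonempty class. There are at most $\lceil1/\varepsilon\rceil$ representatives.

Let $C$ be exceptional, with representative $D$. We claim that $d_C(r)>\varepsilon$ and $d_D(r)>\varepsilon$ for some common $r$. Otherwise Proposition 4 applies with $\delta=\max\{h(C),h(D)\}+\varepsilon$. Since $|h(C)-h(D)|<\varepsilon$, it gives
$$
\phi^g(C)+\phi^g(D)\le h(C)+h(D)+7\varepsilon,
$$
which is impossible for two exceptional groups. This proves the claim. At the power of two $2^j\in[r,2r)$, both $d_C$ and $d_D$ exceed $\varepsilon/2$.

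For each representative $D$ define the vector
$$
\zeta^D_i=\frac4{\varepsilon^2}\sum_{j\ge0:\;2^j\ge i}2^{-j}d_D(2^j),
\qquad\text{so that}\qquad
\zeta^D(B)=\frac4{\varepsilon^2}\sum_{j\ge0}d_D(2^j)\,d_B(2^j)
$$
for all $B\subseteq N$. Then $\zeta^D(C)\ge1$ for every $C$ represented by $D$. Also $\sum_jd_D(2^j)\le2h(D)<2$, so $\zeta^D(N)\le8/\varepsilon^2$. Now put
$$
x_i=\frac{1+4\sqrt\varepsilon}{i}+\mathbf 1_{\{i\le M_\varepsilon\}}+\sum_D\zeta^D_i .
$$

A group that meets $[M_\varepsilon]$ or is exceptional receives at least 1. Any other group satisfies $\phi^g(C)\le(1+4\sqrt\varepsilon)\,h(C)$. This follows from $\phi^g(C)\le h(C)+4\varepsilon$ if $h(C)\ge\sqrt\varepsilon$, and from Proposition 3 otherwise. Hence $x$ is merger-proof, and
$$
\kappa(v)\le(1+4\sqrt\varepsilon)(1+\ln n)+M_\varepsilon+8\varepsilon^{-2}\lceil1/\varepsilon\rceil .
$$
Since $\varepsilon$ is arbitrary, the upper bound follows.

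*Lower bound.* Fix $0<\gamma<1/2$, put $\varepsilon=\gamma^2$, and let $n\ge M_\varepsilon$. Declare $S$ winning if $d_S(r)\ge\gamma$ for some $r$ with $M_\varepsilon\le r\le n$. This is a complete simple game.

Let $r_0=M_\varepsilon$ and $r_j=\lceil r_{j-1}/(1-\gamma)\rceil$. As long as $r_j\le n$, put $C_j=[r_j]\setminus[r_{j-1}]$. These groups are disjoint, and each of them wins. For $p\le\gamma-\varepsilon$, (F3) shows that $S_p$ wins with probability at most $\varepsilon$. Hence, by (1),
$$
\phi^g(C_j)\ge(\gamma-\varepsilon)(1-\varepsilon)\ge\gamma-2\gamma^2 .
$$
By induction, $r_j+1/\gamma\le(M_\varepsilon+1/\gamma)(1-\gamma)^{-j}$. Counting the groups, we obtain
$$
\sigma(v)\ge\frac{\gamma-2\gamma^2}{-\ln(1-\gamma)}\,\ln n-O_\gamma(1).
$$
The coefficient of $\ln n$ tends to 1 as $\gamma\to0$. ∎

## 5 Monotonic games: an almost linear bound

Without a ranking of the players, the total valuation can be far larger. For integers $m,k\ge1$ put
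$$
\beta(m,k)=\int_0^1(1-p^k)^{m-1}dp=\prod_{r=1}^{m-1}\frac{rk}{rk+1},
$$
where the product formula follows by integration by parts. We have
$$
\frac k{k+1}\,m^{-1/k}\le\beta(m,k)\le m^{-1/k}. \tag{12}
$$
For the first inequality, integrate $1-mp^k$ over $[0,m^{-1/k}]$. For the second, multiply the inequalities $(1+\frac1{rk})^k\ge1+\frac1r$.

The next result is exact for all $m$ and $k$. For $k=1$ its right-hand side is 1, as efficiency requires. Its proof matches the positive terms of (1) for one group with the negative terms for the other groups.

**Theorem 3.** *Let $C_1,\dots,C_m$ be pairwise disjoint groups of at most $k$ players each, in a monotonic game with $v(N)=1$. Then*
$$
\sum_{j=1}^m\phi^g(C_j)\le m\,\beta(m,k).
$$
*Equality holds if all the groups have $k$ players and $v$ is the simple game whose winning coalitions are those that meet every $C_j$.*

*Proof.* Adding null players to the game and to the groups leaves (1) unchanged, so we may assume that $|C_j|=k$ for all $j$.

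For $j\ne l$ and $p<r$, let $E_{jl}(p,r)$ be the event that no group other than $C_j$ and $C_l$ has all its arrival times in $(p,r]$. Put $X_{jl}(p)=v((S_p\cup C_j)\setminus C_l)$. These events and variables do not depend on the arrival times in $C_j\cup C_l$. A given group has all its arrival times in $(p,r]$ with probability $(r-p)^k$.

Fix $j$ and $p$, and let $Q_j(p)$ be the event that some group other than $C_j$ is disjoint from $S_p$. Among these groups, let $C_l$ be the one whose last member arrives first, and let $r$ be the time of that arrival. Decomposing according to $l$ and $r$ gives
$$
\mathbb E\bigl[v(S_p\cup C_j)\mathbf 1_{Q_j(p)}\bigr]
=\sum_{l\ne j}\int_p^1k(r-p)^{k-1}\,\mathbb E\bigl[X_{jl}(p)\mathbf 1_{E_{jl}(p,r)}\bigr]dr. \tag{13}
$$

Now fix $l$ and $r$, and suppose that some group other than $C_l$ is contained in $S_r$. Among these groups, let $C_j$ be the one whose first member arrives last, and let $p$ be the time of that arrival. Since $v\ge0$, decomposing according to $j$ and $p$ gives
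$$
\mathbb E\,v(S_r\setminus C_l)
\ge\sum_{j\ne l}\int_0^rk(r-p)^{k-1}\,\mathbb E\bigl[X_{jl}(r)\mathbf 1_{E_{jl}(p,r)}\bigr]dp. \tag{14}
$$

By monotonicity, $X_{jl}(p)\le X_{jl}(r)$. So (13), summed over $j$ and integrated over $p$, is at most (14), summed over $l$ and integrated over $r$. Substituting in (1),
$$
\sum_j\phi^g(C_j)\le\sum_j\int_0^1\mathbb E\bigl[v(S_p\cup C_j)(1-\mathbf 1_{Q_j(p)})\bigr]dp
\le m\int_0^1\bigl(1-(1-p)^k\bigr)^{m-1}dp=m\,\beta(m,k).
$$

In the game of the statement, $S_p\setminus C_j$ always loses, and $S_p\cup C_j$ wins exactly when $Q_j(p)$ fails. Hence $\phi^g(C_j)=\beta(m,k)$ for every $j$. ∎

**Remark 1.** The extremal game is the dual of the tribes function of Ben-Or and Linial (1985). With $m=100$ and $k=20$, (12) shows that one hundred disjoint groups each have a value above $3/4$.

**Theorem 4.** *The maxima of $\sigma(v)$ and of $\kappa(v)$ over the monotonic $n$-person games with $v(N)=1$ are both $(1+o(1))\,n/(e\ln n)$. The same holds over the superadditive simple games.*

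*Proof. Upper bound.* Let $n$ be large, and put $m=\lceil n/\ln^4n\rceil$ and $\ell=e\ln m$. For each integer $1\le k\le\ell$, choose an inclusion-maximal family of disjoint groups of size $k$, each of value greater than $m^{-1/k}$. By Theorem 3 and (12), this family has fewer than $m$ members. The union $J$ of all the chosen groups therefore has at most $m\ell^2$ players.

Put $x_i=1/\ell+\mathbf 1_{\{i\in J\}}$. A group that meets $J$ or has more than $\ell$ players receives at least 1. Any other group $C$, of size $k\ge1$, satisfies by maximality
$$
\phi^g(C)\le m^{-1/k}\le\frac{k}{e\ln m}=x(C),
$$
where we used $e^{-t}\le1/(et)$ with $t=(\ln m)/k$. Thus
$$
\kappa(v)\le \frac n\ell+m\ell^2=(1+o(1))\frac{n}{e\ln n}.
$$

*Lower bound.* Take $m=\lfloor n/k\rfloor$ disjoint groups of size $k=\lceil\ln n\rceil$. Let a coalition win if it has more than $n/2$ members and meets each of these groups. No two disjoint coalitions win, so this simple game is superadditive.

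Since $S_p\setminus C_j$ always loses, $\phi^g(C_j)\ge\int_0^1\mathbb P(S_p\text{ wins})\,dp$. Fix $p>1-1/e$. Then $S_p$ misses some group with probability at most $n(1-p)^{\ln n}=o(1)$. As $p>1/2$, also $|S_p|>n/2$ with probability $1-o(1)$. By Fatou's lemma, the integral is at least $1/e-o(1)$. Summing over the $m=(1+o(1))\,n/\ln n$ groups completes the proof. ∎

## 6 Application: dominant groups in networks

Flores et al. (2014) apply the group value to terrorist networks, and they suggest using it to detect dominant groups in shareholding structures. The two settings behave very differently.

We begin with shareholding; see Crama and Leruth (2013) for models of this kind. An *acyclic shareholding network* consists of a set $N$ of investors and of firms $1,\dots,F$. Firm $f$ decides by a weighted majority game $[q_f;w_f]$ whose voters are investors and firms with smaller indices. A coalition $S\subseteq N$ *controls* $f$ if it wins this game together with the earlier firms that it controls. In the *control game*, $S$ wins if it controls firm $F$. Let $H$ be the number of ordered pairs of firms in which the first is a voter in the second.

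**Proposition 5.** *The control game of an acyclic shareholding network satisfies $\sigma(v)\le\kappa(v)\le40(F+H)$, whatever the number of investors.*

*Proof.* Let $H_f$ be the number of firms that vote in $f$. The set of those that are controlled by $S_p$ grows with $p$, so it changes at most $H_f$ times. Put $\tau_{f,0}=0$, and let $\tau_{f,j}$ be the time of the $j$-th change, or $\infty$ if there is none. When $\tau_{f,j}<\infty$, let $q_{f,j}$ be $q_f$ minus the weight in $f$ of the firms controlled at that time.

Suppose that $S_p\cup C$ wins and $S_p$ loses. Let $f$ be the first firm controlled by $S_p\cup C$ but not by $S_p$. The two coalitions control the same earlier firms. Hence, for the largest $j$ with $\tau_{f,j}\le p$,
$$
w_f(S_p)<q_{f,j}\le w_f(S_p\cup C). \tag{15}
$$
It follows that $A(C;v)$ is at most the sum, over the $F+H$ pairs $(f,j)$ with $0\le j\le H_f$, of the expected time after $\tau_{f,j}$ during which (15) holds.

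Fix such a pair and condition on the arrivals up to $\tau=\tau_{f,j}<\infty$. If the residual quota $q_{f,j}-w_f(S_\tau)$ is not in $(0,w_f(N\setminus S_\tau)]$, then (15) never holds after $\tau$. Otherwise this quota and the weights $w_f$ define a weighted majority game $v'$ on $N\setminus S_\tau$, which does not depend on $C$. By (F1), the expected time in question is $(1-\tau)A(C\setminus S_\tau;v')$.

Apply Proposition 2 to $v'$, extend its vector by zeros, take expectations, and sum over the pairs. We obtain a nonnegative vector $x$ with $x(N)\le20(F+H)$ and $A(C;v)\le x(C)$ for all $C$.

By induction on the firms, $v^*$ is the control game of the same network with each voting rule replaced by its dual. So the same bound holds for $v^*$, and (2) finishes the proof. ∎

The linear order is optimal. Let $m$ holding companies each have $k$ investors of their own, any one of whom controls the company, and let these companies decide in firm $F$ by unanimity. Then $F+H=2m+1$, and the control game is the extremal game of Theorem 3. Its total valuation is at least $m\beta(m,k)$, which tends to $m$ as $k\to\infty$.

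In communication networks, a very simple structure already produces a total valuation as large as in Theorem 4.

**Example 2.** In the connectivity game of Amer and Giménez (2004), a coalition has worth 1 if it induces a connected subgraph with at least two nodes, and worth 0 otherwise. This game need not be monotonic, but (1) and Definition 1 still apply.

Consider a chain of cells $C_1,\dots,C_m$, with $m\ge3$ and $k=\lceil\ln m\rceil$ agents in each cell, so that $n=mk$. Two agents are adjacent if they belong to the same cell or to consecutive cells.

If $S_p$ meets every cell other than $C_j$, then $S_p\cup C_j$ has worth 1. If $S_p\setminus C_j$ has worth 1, then it misses all the cells before $C_j$ or all the cells after $C_j$. Therefore
$$
\phi^g(C_j)\ge\beta(m,k)-\frac1{(j-1)k+1}-\frac1{(m-j)k+1}.
$$
Summing over $j$ and using (12), we get, as $m\to\infty$,
$$
\sigma(v)\ge m\beta(m,k)-2(1+\ln m)=(1+o(1))\frac n{e\ln n}.
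$$
Almost every cell is valued at more than a third of the worth of the whole network, although it contains only about $\ln n$ agents.

## 7 Conclusions

For general monotonic games, $G$-coherence has no approximate extension to groups: the values of disjoint groups can add up to $(1+o(1))\,n/(e\ln n)$ times the total worth, and superadditivity does not help. A ranking of the players reduces the worst case to $(1+o(1))\ln n$. Both estimates have the correct leading constant. In weighted majority games the factor is bounded, so only boundedly many disjoint groups can reach any given positive value.

We have not determined the best constant for weighted majority games. It lies between 2 and 34, and we know no weighted majority game with $\kappa(v)>2$.
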